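# Exact Weight Conditions for Straggler-Optimal Coded Matrix Multiplication with One Product per Device

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coded matrix multiplication tolerates slow devices by mixing blocks of the input matrices, but mixing many blocks destroys sparsity. We study the model of Das, Ramamoorthy, Love and Brinton. The inputs are split into $k_A$ and $k_B$ block-columns, and each of $n=k_Ak_B+s$ devices multiplies one linear combination of at most $\omega_A$ blocks of the first input by one of at most $\omega_B$ blocks of the second. For all $1\le\omega_A\le k_A$, $1\le\omega_B\le k_B$ and $s\ge0$, we prove that a real scheme of this form can tolerate any $s$ stragglers if and only if

$$
\Big\lfloor \frac{n\omega_A}{k_A}\Big\rfloor\ge\max\Big\{s+k_B,\frac{(s+1)k_B}{\omega_B}\Big\},\qquad
\Big\lfloor \frac{n\omega_B}{k_B}\Big\rfloor\ge\max\Big\{s+k_A,\frac{(s+1)k_A}{\omega_A}\Big\}.
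$$

This removes the divisibility assumptions and the restriction $s\le k_Ak_B$ from their theorem. It also determines exactly when their lower bound on $\omega_A\omega_B$ is attained, which is not always the case.

## I. Introduction

Learning tasks at the network edge involve matrix products that are often too large for a single machine. A server can divide such a product among several devices, but it then depends on the slowest of them, the stragglers. Coding removes this dependence [3], [4]. The server sends out linear combinations of submatrices and reconstructs the product from the results that arrive first.

For sparse inputs this protection has a price. A combination of several sparse blocks can have as many nonzero entries as all those blocks together, so it takes longer to transmit and to multiply. One therefore wants to combine as few blocks as possible without waiting for more devices.

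Das, Ramamoorthy, Love and Brinton [1] gave a counting bound on this number, together with constructions that meet it. Their matrix-matrix construction requires the encoding weights to divide the numbers of blocks, and at most half of the devices to be stragglers. In this paper we settle the problem in their model for all parameters. We identify two obstructions that the counting bound misses and prove that there are no others.

**Organization:** Sec. II describes the model, earlier work and our contributions. Sec. III derives the necessary conditions, and Sec. IV proves that they are sufficient. Sec. V gives numerical examples and Sec. VI concludes. The auxiliary claims are proved in the Appendix.

## II. Problem Formulation, Background and Summary of Contributions

### A. Problem Formulation

A server wants $\mathbf A^T\mathbf B$ for real matrices $\mathbf A$ and $\mathbf B$, which are split into $k_A$ and $k_B$ block-columns. There are $k=k_Ak_B$ unknowns $\mathbf A_u^T\mathbf B_v$ and $n=k+s$ devices. Device $i$ receives

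$$
\tilde{\mathbf A}_i=\sum_u r^A_{i,u}\mathbf A_u,\qquad \tilde{\mathbf B}_i=\sum_v r^B_{i,v}\mathbf B_v
$$

and returns $\tilde{\mathbf A}_i^T\tilde{\mathbf B}_i$. This is one linear equation in the unknowns, with coefficient vector $\mathbf r_i^A\otimes\mathbf r_i^B$.

**Definition 1.** A scheme has *weights* $(\omega_A,\omega_B)$ if every $\mathbf r_i^A$ has at most $\omega_A$ nonzero entries and every $\mathbf r_i^B$ has at most $\omega_B$. It is *resilient to $s$ stragglers* if any $k$ of its $n$ coefficient vectors are linearly independent.

Fewer than $k$ equations cannot determine $k$ unknowns, so a resilient scheme has the optimal recovery threshold. Matrix-vector multiplication is the case $k_B=\omega_B=1$.

To shorten formulas, we write

$$
a=k_A,\quad b=k_B,\quad p=\omega_A,\quad q=\omega_B,\quad \bar p=a-p,\quad \bar q=b-q,\quad \lambda=s+1,
$$

and $\omega=pq$. We define integers $L,M,h,g$ by

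$$
np=La+h\quad(0\le h<a),\qquad nq=Mb+g\quad(0\le g<b).
$$

We view the unknowns as the *cells* of the grid $\mathbb Z_a\times\mathbb Z_b$. The unknowns in the equation of a device form its *rectangle*, which is the product of a set of rows and a set of columns. The *transposed system* is obtained by exchanging the roles of $\mathbf A$ and $\mathbf B$.

### B. Existing Methods and Our Motivations

**Dense and sparse codes:** Polynomial codes [4] and random Khatri-Rao product codes [5] attain the optimal threshold with weights $(k_A,k_B)$. The sparse random codes of [6], [7] address the probability of successful decoding rather than decoding from every set of $k$ devices. The scheme of [8] gives several tasks to each device and lies outside our model.

**Low-weight codes:** The cyclic scheme of [2] uses $\omega\ge s+1$. In [1] it is shown that every resilient scheme satisfies

$$
\omega\ge\Big\lceil \frac{k(s+1)}{n}\Big\rceil. \tag{1}
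$$

Theorem 2 of [1] shows that (1) is sufficient when $s\le k$ and $\omega_A,\omega_B$ are proper divisors of $k_A,k_B$ greater than one. Divisibility is also dispensed with there when $k>s^2$, in which case (1) reads $\omega\ge s+1$. To our knowledge, this is the strongest earlier result for the matrix-matrix problem.

**Balanced MDS codes:** In the matrix-vector case, (1) is sufficient for all parameters by the theorem of Dau, Song, Dong and Yuen [9]; see [10] for small fields. These constructions are free to choose arbitrary supports, whereas our supports must be rectangles.

**Coverings:** The rectangles of a resilient scheme cover the grid $s+1$ times. One of our obstructions is the rounding argument of Schönheim [11], whose analogue for covering a torus once by squares was studied by McEliece and Taylor [12]. Resilience requires more than a covering, since Hall's condition must hold for every set of at most $k$ devices.

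### C. Summary of Contributions

- We prove that a resilient scheme with weights $(\omega_A,\omega_B)$ exists exactly when the two inequalities in the abstract hold (Theorem 1). The only assumptions are the model of Sec. II-A and $1\le\omega_A\le k_A$, $1\le\omega_B\le k_B$.
- For a flexible family of assignments, we reduce Hall's condition to conditions on single cells, rows and columns (Lemma 1).
- When $2\le\omega_A\le k_A/2$ and $2\le\omega_B\le k_B/2$, we show that (1) overestimates the number of tolerable stragglers by at most one (Corollary 1). This loss does occur (Example 1).

## III. Minimum Weights of Encoding

We first state the necessary conditions. Together, (2) and (3) are the inequalities of the abstract.

**Proposition 1.** If a scheme with weights $(p,q)$ is resilient to $s$ stragglers, then

$$
Lq\ge\lambda b,\qquad Mp\ge\lambda a, \tag{2}
$$

$$
L\ge s+b,\qquad M\ge s+a. \tag{3}
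$$

*Proof.* Every nonempty set $Y$ of cells meets at least $s+|Y|$ rectangles, as in [9]. Otherwise, $k-|Y|+1$ coefficient vectors would be supported on $k-|Y|$ cells and would be dependent.

Each rectangle meets at most $p$ rows, so some row meets at most $L$ rectangles. Taking $Y$ to be this row gives $L\ge s+b$. Each of its $b$ cells lies in at least $\lambda$ rectangles, and each rectangle contains at most $q$ of these cells. Hence $Lq\ge\lambda b$. The other two inequalities follow by transposition. ∎

We will use the following consequence of (3): if $s\ge1$ and $b\ge2$, then $q\ge2$. Indeed, $q=1$ would give $M\le a+s/b<a+s$. The transposed statement holds as well.

**Example 1.** Let $k_A=3$, $k_B=5$ and $s=4$. Bound (1) allows $\omega=4$. However, weights $(2,2)$ give $L=12$ and $Lq=24<25=\lambda b$, and neither weight can be one. Thus $\omega\ge6$. In particular, the divisibility assumption of [1] cannot simply be deleted.

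## IV. Proposed Matrix-Matrix Multiplication Approach

From now on we assume (2) and (3). As in [1], [2], we group the devices into classes whose row sets are cyclic shifts of one another. The main task is to decide how often each class uses each column.

### A. Structure of the Job Assignment

For $t\in\mathbb Z_a$, class $t$ has $m_t$ devices with the common row set $T_t$, where

$$
m_t=\Big\lfloor\frac{(t+1)n}{a}\Big\rfloor-\Big\lfloor\frac{tn}{a}\Big\rfloor\ge b,\qquad T_t=\{t,\dots,t+p-1\}. \tag{4}
$$

We call $g$ of the columns *heavy* and the others *light*. They will be used $M+1$ and $M$ times, respectively. The slack in the counting bound is

$$
e=npq-\lambda k=qh+a(Lq-\lambda b)=pg+b(Mp-\lambda a). \tag{5}
$$

Put $\beta=q/b$ and $\phi=g/b$. If $g>0$, then $e\ge pg>0$, and we define

$$
Z_t=\frac{pq\,m_t-\lambda b}{e},\qquad \ell_t=\beta m_t-\phi Z_t,\qquad \eta_t=\ell_t+Z_t. \tag{6}
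$$

If $g=0$, we set $\ell_t=\beta m_t$ and omit all terms involving $\eta_t$. The numbers $\ell_t$ and $\eta_t$ are the target frequencies of a light and a heavy column in class $t$. Since $\sum_t Z_t=1$,

$$
\sum_t\ell_t=M,\qquad \sum_t\eta_t=M+1,\qquad (b-g)\ell_t+g\eta_t=qm_t.
$$

A *rounding* of a real number is its floor or its ceiling. The first claim, proved in Appendix A, turns the targets into integers.

**Claim 1.** If the targets are nonnegative, there are integers $x_{t,v}$ with $\sum_vx_{t,v}=qm_t$ and the following property. For every cyclic interval $J\subseteq\mathbb Z_a$, the sum $\sum_{t\in J}x_{t,v}$ is a rounding of $\sum_{t\in J}\ell_t$ if $v$ is light, and of $\sum_{t\in J}\eta_t$ if $v$ is heavy.

The second claim, proved in Appendix B, realizes these frequencies within a class. We write $z^+=\max(z,0)$.

**Claim 2.** Let $m\ge b$, and let $x_v$ ($v\in\mathbb Z_b$) be integers with $1\le x_v\le m$ and sum $qm$. There is a list of $m$ sets of $q$ columns, exactly $x_v$ of which contain $v$, such that for every nonempty set $Y$ of columns:

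(a) at least $|Y|$ of the sets meet $Y$;

(b) at most $\big(\frac1{|Y|}\sum_{v\in Y}(m-x_v)-|Y|+1\big)^+$ of the sets avoid $Y$.

> **Algorithm 1: Job assignment**
>
> 1. Form the classes (4) and compute the targets (6).
> 2. Obtain the integers $x_{t,v}$ from Claim 1.
> 3. Give the devices of class $t$ the column sets of Claim 2 for $m_t$ and $(x_{t,v})_v$.
> 4. Draw the encoding coefficients on these supports independently from a continuous distribution.

When $g>0$, we run the algorithm only if

$$
1\le\eta_t\le m_t\quad\text{for all }t. \tag{7}
$$

We will show that the algorithm applies to the system or to its transpose, except possibly for one family of parameters. That family receives a separate construction.

**Example 2.** Let $(a,b,p,q)=(4,8,3,3)$ and $s=11$. Then $n=43$, $M=16$, $g=1$ and $e=3$. The class sizes are $(10,11,11,11)$. Each light column is used four times in every class, while the heavy column is used $(2,5,5,5)$ times. Any three classes together use each column at least $12=s+1$ times.

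### B. Straggler Resilience Guarantee

Call an assignment of $n$ rectangles *adequate* if every cell meets at least $s+1$ of them, every row at least $s+b$, and every column at least $s+a$. Equivalently, a cell, a row and a column are avoided by at most $k-1$, $k-b$ and $k-a$ rectangles, respectively.

The next lemma shows that, for our assignments, adequacy implies Hall's condition.

**Lemma 1.** Consider an adequate assignment of $p\times q$ rectangles. Suppose that for each $t\in\mathbb Z_a$ it contains a class of $m_t\ge b$ devices with row set $T_t$, whose column sets are given by Claim 2 for frequencies $x_{t,v}$. Put $z_{t,v}=m_t-x_{t,v}$, and assume one of the following.

- **(H1)** There are no other devices. Any two of the $z_{t,v}$ differ by at most $q+1$, and any two with the same $v$ differ by at most $q$.
- **(H2)** We have $m_t=b$ and $x_{t,v}=q$ for all $t,v$. The $s$ additional devices have arbitrary $p\times q$ rectangles.

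Then any set $\mathcal F$ of at most $k$ devices involves at least $|\mathcal F|$ unknowns.

*Proof.* Let $X$ be the union of the rectangles in $\mathcal F$. We may assume that $X$ is neither empty nor the whole grid. Let $X_u$ be the set of columns of $X$ in row $u$, and put

$$
K=\bigcup_uX_u,\qquad c=|K|,\qquad I_t=\bigcap_{u\in T_t}X_u.
$$

Every nonempty $X_u$ has at least $q$ elements. Suppose that $\mathcal F$ contains $E_t$ devices of class $t$ and $F$ additional devices. The former have their column sets inside $I_t$, so Claim 2(a) gives $E_t\le m_t-b+|I_t|$.

Fix a row $u$ with $X_u\ne\mathbb Z_b$. A column in $K$ contains some number $j\ge p$ of cells of $X$. Let $j'\in\{j-1,j\}$ of these lie outside row $u$. A proper subset of $\mathbb Z_a$ of size $j'\ge p-1$ contains at most $j'-p+1$ of the intervals $T_t$. Summing over $K$ gives

$$
\sum_{t:\,u\notin T_t}|I_t|\le |X|-|X_u|-(p-1)c.
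$$

With $D=F+\sum_{t:\,u\notin T_t}(m_t-b)$, we obtain

$$
|\mathcal F|\le |X|-|X_u|-(p-1)c+D+\sum_{t:\,u\in T_t}E_t. \tag{8}
$$

Let $\xi_t$ be the average of $z_{t,v}$ over $v\notin X_u$, and let $d=b-1-|X_u|\ge0$. Each cell $(u,v)$ is avoided by at most $k-1$ devices. For $v\notin X_u$, these include the $F$ additional devices. Averaging over such $v$ gives $D+\sum_{t:\,u\in T_t}\xi_t\le pb-1$. By (8), it is therefore enough to find a row $u$ for which

$$
\sum_{t:\,u\in T_t}(\xi_t-E_t)\ge d+(p-1)(b-c). \tag{9}
$$

By Claim 2(b), each of the $p$ terms on the left is at least $\min(\xi_t,d)\ge0$. It is at least $d$ if $E_t>0$.

**Case 1:** $c=b$. Take any $u$ as above. If $X_u$ is empty, adequacy for row $u$ gives $D\le(p-1)b$, and (8) gives $|\mathcal F|\le|X|$.

If $X_u$ is nonempty, some term in (9) is at least $d$. Under (H1), this is because $E_t>0$ for some $t$ with $u\in T_t$. Under (H2), it is because $\xi_t=b-q>d$. Thus (9) holds.

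**Case 2:** $c<b$, (H1) holds, and all $z_{t,v}\le b-1$. Claim 2(b), applied to the complement of $I_t$, gives $E_t\le|I_t|\le|X_t|$. Summing over $t$ gives $|\mathcal F|\le|X|$.

In all remaining cases $c<b$, and either hypothesis implies that every $z_{t,v}\ge b-q-1$.

**Case 3:** Some row has $\emptyset\ne X_u\ne K$. For this row,

$$
b-c\le d\le b-q-1\le\xi_t.
$$

All $p$ terms in (9) are at least $d$, so (9) holds.

**Case 4:** $X=U\times K$ for a set $U$ of rows. For $u\in U$ we have $d=b-1-c\le\xi_t$, and $\xi_t$ does not depend on $u$. Claim 2(b) gives $E_t\le\xi_t-d$ for every $t$.

If $U=\mathbb Z_a$, average the adequacy condition over the columns outside $K$. This gives $F+\sum_t\xi_t\le a(b-1)$, so $|\mathcal F|\le a(b-1-d)=|X|$.

If $U\ne\mathbb Z_a$ and all $\xi_t\ge b-q$, choose $u\in U$ with $u-1\notin U$. The term $t=u$ in (9) is at least $d$. For the other $p-1$ terms we have $u-1\in T_t$, so $E_t=0$ and the term is at least $b-q\ge b-c$. Thus (9) holds.

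Finally, suppose that some $\xi_t<b-q$. Then (H1) holds, and every $\xi_t<b$. Hence the integer $E_t$ is at most $c$. Since $E_t=0$ for $t\notin U$, we get $|\mathcal F|\le c|U|=|X|$. ∎

Next we verify these hypotheses for Algorithm 1.

**Lemma 2.** Suppose that $g=0$, or that $g,h>0$ and (7) holds. Then Algorithm 1 is well defined, and its assignment is adequate and satisfies (H1).

*Proof.* Row $u$ meets $d_u=\sum_{t:\,u\in T_t}m_t$ rectangles, and $d_u\ge L$ by (4).

First let $g,h>0$. Then $s\ge1$, $2\le q<b$ and $a\nmid n$. Thus $m_t$ takes two values $m$ and $m+1$. The corresponding values of $Z_t$ are $Z^-$ and $Z^+=Z^-+\theta$, where $\theta=pq/e$. From $e\ge pg$ and $\sum_tZ_t=1$ we get

$$
\theta\le q/g,\qquad -\theta<Z^-\le1,\qquad 0<Z^+\le\max(1,\theta). \tag{10}
$$

For the last bound, note that $Z^+\le1$ if $Z^-\ge0$, and $Z^+<\theta$ otherwise.

*Range of the targets.* By (10), $|\phi Z_t|\le1$. Since $\beta m_t\ge2$ and $(1-\beta)m_t\ge1$, we have $1\le\ell_t\le m_t$. Together with (7), this gives $1\le x_{t,v}\le m_t$. Hence Claims 1 and 2 apply.

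*Adequacy.* Every row meets at least $L$ rectangles and every column at least $M$, which suffices by (3). By (2), $qd_u\ge\lambda b$. Therefore

$$
\sum_{t:\,u\in T_t}\ell_t=\lambda+\frac{qd_u-\lambda b}{b}\Big(1-\frac{pg}{e}\Big)\ge\lambda,\qquad
\sum_{t:\,u\in T_t}Z_t=\frac{p(qd_u-\lambda b)}{e}\ge0.
$$

The corresponding sum of the $\eta_t$ is then also at least $\lambda$. By Claim 1, every cell lies in at least $\lambda$ rectangles.

*Condition (H1).* Put $\kappa=1-\beta+\phi\theta\in(0,1]$. Up to a common shift, $m_t-\ell_t$ takes the values $0$ and $\kappa$, while $m_t-\eta_t$ takes the values $-Z^-$ and $\kappa-Z^+$. The values within each pair differ by at most $q-1$, because $\kappa\le1$ and

$$
\theta-\kappa=(1-\phi)\theta-1+\beta\le q/g-1.
$$

By (10), values from different pairs differ by at most $\max(2,\theta)\le q$. After rounding, these bounds become $q$ and $q+1$, as required.

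Now let $g=0$. Then $q\le\ell_t\le m_t$ and $\sum_{t:\,u\in T_t}\ell_t\ge\beta L\ge\lambda$, so the assignment is defined and adequate. The numbers $m_t-\ell_t$ differ by at most one, which gives (H1) for $q\ge2$. If $q=1$, then $b=1$ or $s=0$, and these numbers are all equal. ∎

It remains to examine (7). In the next three claims we assume $g,h>0$ and $p\ge q$, and we write $\chi=\lambda/p$. The proofs are in Appendices C, D and E.

**Claim 3.** If $e\ne p$, then (7) holds for the system or for its transpose.

**Claim 4.** If $e=p$, the same conclusion holds unless

$$
\bar p\chi<q^2\quad\text{and}\quad \bar p(\chi-q)\ge q-1. \tag{11}
$$

**Claim 5.** If $e=p$ and (11) holds, there is an adequate assignment satisfying (H2).

We can now state the main result.

**Theorem 1.** Let $1\le\omega_A\le k_A$, $1\le\omega_B\le k_B$, $s\ge0$ and $n=k_Ak_B+s$. In the model of Sec. II-A, a scheme with weights $(\omega_A,\omega_B)$ that is resilient to $s$ stragglers exists if and only if

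$$
\Big\lfloor \frac{n\omega_A}{k_A}\Big\rfloor\ge\max\Big\{s+k_B,\frac{(s+1)k_B}{\omega_B}\Big\}
\quad\text{and}\quad
\Big\lfloor \frac{n\omega_B}{k_B}\Big\rfloor\ge\max\Big\{s+k_A,\frac{(s+1)k_A}{\omega_A}\Big\}.
$$

In that case there are supports of sizes exactly $\omega_A$ and $\omega_B$ on which independent, continuously distributed coefficients give a resilient scheme with probability one.

*Proof.* Necessity is Proposition 1. For sufficiency we may transpose the system freely. If $g=0$ or $h=0$, we apply Lemma 2. Otherwise we arrange that $p\ge q$ and apply Claims 3–5 together with Lemma 2. In every case we obtain an assignment to which Lemma 1 applies.

We finish with the matching argument used in [1], [9]. Choose any $k$ devices. By Lemma 1 and Hall's marriage theorem, they can be matched to distinct cells $(u_i,v_i)$ of their rectangles. Take $\mathbf r_i^A$ and $\mathbf r_i^B$ to be the unit vectors at $u_i$ and $v_i$. The $k$ coefficient vectors then form a permutation matrix.

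Their determinant is therefore a nonzero polynomial in the encoding coefficients, and it vanishes with probability zero. There are only finitely many choices of $k$ devices, which completes the proof. ∎

For fixed $\omega<k$, the largest $s$ allowed by (1) is

$$
s_0=\Big\lfloor\frac{k(\omega-1)}{k-\omega}\Big\rfloor.
$$

**Corollary 1.** Let $2\le\omega_A\le k_A/2$ and $2\le\omega_B\le k_B/2$. Then a resilient scheme exists for every $s\le s_0-1$. If moreover $\omega_A\mid k_A$ and $\omega_B\mid k_B$, one exists for $s=s_0$.

*Proof.* In this range (2) implies (3). Indeed, if $\lambda\le b$, then $L\ge pb\ge2b>s+b$. If $\lambda>b$, then $L\ge\lambda b/q\ge2\lambda>s+b$. The bound on $M$ is symmetric.

We have $e=k(\omega-1)-s(k-\omega)$. For $s\le s_0-1$, this gives $e\ge k-\omega\ge3k/4>\max(qh,pg)$, and (2) follows from (5). Under the divisibility assumptions, $\lambda b/q$ and $\lambda a/p$ are integers, so (2) is equivalent to $e\ge0$. ∎

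The divisible case of Corollary 1 recovers the existence statement of [1, Theorem 2].

### C. Computational Complexity for a Device

In the sparse input model of [1], the cost of a device is proportional to $\omega_A\omega_B$. By Theorem 1, the least feasible product is found by testing at most $k$ pairs of weights. The same test minimizes any other cost determined by the pair, such as the transmission estimate of [1], which is linear in $\omega_A$ and $\omega_B$.

## V. Numerical Examples

Table I evaluates Theorem 1 for $k_A=k_B=7$. Deleting a device preserves resilience to one fewer straggler, so it is enough to list the largest feasible $s$.

**Table I.** Largest number of stragglers for $k_A=k_B=7$.

| $(\omega_A,\omega_B)$ | $\omega$ | Allowed by (1) | Exact value |
|---|---|---|---|
| $(2,2)$ | 4 | 3 | 3 |
| $(3,3)$ | 9 | 9 | 9 |
| $(2,6)$ | 12 | 14 | 9 |
| $(3,4)$ | 12 | 14 | 14 |
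| $(4,4)$ | 16 | 22 | 21 |
| $(5,5)$ | 25 | 49 | 49 |
| $(6,6)$ | 36 | 131 | 131 |

None of these pairs meets the divisibility assumption of [1]. The loss at $(4,4)$ comes from (2), and the loss at $(2,6)$ comes from (3). The two rows with $\omega=12$ show that the product of the weights does not determine the resilience. In Example 1, weights $(2,3)$ satisfy the theorem, so the minimum weight there is exactly $6$, against the value $4$ given by (1).

## VI. Conclusion

We determined all pairs of encoding weights that permit the optimal recovery threshold when each device computes one product of linearly encoded blocks. The only obstructions come from counting the devices that serve one row or one column of unknowns. The result concerns exact decodability and gives no bound on the condition numbers of the decoding matrices. Such bounds, and systems in which the two weight limits vary from device to device, are natural next questions.

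## Appendix

### A. Proof of Claim 1

We use a standard *dealing* procedure. Arrange nonnegative integers $o_i$ in a cycle, and suppose that their sum is divisible by $r$. Hand out the symbols $1,\dots,r,1,\dots,r,\dots$ in order, giving $o_i$ symbols to position $i$. On any cyclic interval $J$, the count of each symbol is a rounding of $\frac1r\sum_{i\in J}o_i$. If $o_i\le r$, position $i$ receives distinct symbols.

We round partial sums, as is usual for cyclic interval constraints (cf. [15]). Put

$$
G_t=\Big\lfloor g\sum_{t'\le t}\eta_{t'}\Big\rfloor-\Big\lfloor g\sum_{t'<t}\eta_{t'}\Big\rfloor,\qquad 0\le t<a.
$$

The total $g(M+1)$ is an integer. Hence, on every cyclic interval $J$, the sum of the $G_t$ is a rounding of $g\sum_J\eta_t$, and the sum of the $qm_t-G_t$ is a rounding of $(b-g)\sum_J\ell_t$. In particular, all these numbers are nonnegative.

Deal the $g$ heavy columns according to $G_t$, and the $b-g$ light columns according to $qm_t-G_t$. The totals $g(M+1)$ and $(b-g)M$ have the required divisibility. Let $x_{t,v}$ count the copies of $v$ given to class $t$. The claim follows from $\lfloor\lfloor rz\rfloor/r\rfloor=\lfloor z\rfloor$ and the same identity for ceilings. ∎

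### B. Proof of Claim 2

We use a theorem of M. Hall [13]: if $m$ elements $y_1,\dots,y_m$ of an abelian group of order $m$, not necessarily distinct, have sum zero, then the group has two enumerations $(\sigma_i)$ and $(\tau_i)$ with $\tau_i-\sigma_i=y_i$. The arc systems that result are familiar as juggling patterns [14].

Apply the theorem in $\mathbb Z_m$ to the $b$ numbers $x_v$, padded with $m-b$ zeros. Index the $m$ sets by $\mathbb Z_m$, and put column $v$ into the sets on the arc

$$
\sigma_v,\ \sigma_v+1,\ \dots,\ \sigma_v+x_v-1.
$$

These arcs have distinct first points and distinct last points.

The padding entries have $\sigma_i=\tau_i$, so $\{\sigma_v\}=\{\tau_v\}$ over the $b$ columns. Thus an arc starts at a point exactly when an arc ends at the preceding point. All points therefore lie on equally many arcs, namely $q$. Part (a) follows from the distinct first points.

For (b), let $j=|Y|$, and suppose that $E\ge1$ points lie on no arc of $Y$. Cut the cycle at one such point, delete all of them, and number the remaining points $1,\dots,N$, where $N=m-E$. The $j$ arcs become intervals with distinct first points and distinct last points. Hence

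$$
\sum_{v\in Y}x_v\le\sum_{i=0}^{j-1}\big((N-i)-(1+i)+1\big)=j(N-j+1).
$$

Solving for $E$ gives (b). ∎

### C. Proof of Claim 3

Here $2\le p<a$ and $2\le q<b$. We use $\theta$, $m$ and $Z^\pm$ from the proof of Lemma 2, and note that (10) does not depend on (7). Put $R=n/k>1$. We have

$$
\eta_t>q-\theta\ \text{ always},\qquad \eta_t\le m_t\ \text{ if }\theta\le\bar qR. \tag{12}
$$

The first statement follows from $\eta_t=\beta m_t+(1-\phi)Z_t$ and (10). For the second, a class of size $m$ has $(1-\beta)m_t\ge1\ge Z^-$. A class of size $m+1$ has $(1-\beta)m_t>\bar qR\ge\max(1,\theta)\ge Z^+$. Transposition leaves $e$, $\theta$ and $R$ unchanged.

Since $e\ne p$, (5) gives $e\ge2p$ or $e\ge p+b\ge p+q+1$. In both cases

$$
\theta\le\frac{pq}{p+q}\le\frac p2\le p-1.
$$

If $\theta\le\bar pR$, the transposed form of (12) proves the claim.

Assume therefore that $\theta>\bar pR$. Then $\theta>1$, so $e<k$. Using $k-pq=q\bar p+a\bar q$ and $\lambda=n-k+1$, we find

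$$
q\theta+a\bar qR>(k-pq)R=k-1-\frac ek>k-2. \tag{13}
$$

On the other hand,

$$
(a+q)\theta\le\frac{(p+q+\bar p)pq}{p+q}\le aq\le k-2.
$$

With (13), this gives $\bar qR>\theta$. By (12), it only remains to prove $\theta\le q-1$.

By (3), $nq/b\ge s+a$, which is equivalent to $a\bar qR\le k-a$. Thus (13) gives $q\theta>a-2\ge p-1$. Suppose that $\theta>q-1$. Then $e<2p$, so $e\ge p+q+1$. From $pq>(q-1)(p+q+1)$ we get $p\ge q^2$, and hence $e\ge q^2+q+1$. Therefore

$$
p-q\theta=\frac{\theta}{q}(e-q^2)>\frac{q^2-1}{q}>1,
$$

a contradiction. ∎

### D. Proof of Claim 4

If $e=p$, then (5) forces

$$
g=1,\qquad Mp=\lambda a,\qquad Lq=\lambda b,\qquad p=qh,\qquad\theta=q.
$$

Thus $M=\chi a$ and $nq=\chi k+1$. Put $y=\chi-q$ and $\nu=\bar py$. Since $M\ge qa$, we have $y\ge0$. The equation $nq=Mb+1$ shows that $q$ and $b$ are coprime, so $q\mid\lambda$. Consequently $h\chi=\lambda/q$, $\bar p\chi=M-\lambda$ and $\nu$ are integers.

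**Case 1:** $\bar p\chi\ge q^2$. We use the transposed system. Since $R>\chi/q$, we have $\bar pR>\theta$, and (12) gives the upper bound in (7). If $m'_v$ are the transposed class sizes, the heavy targets are $qm'_v-M+h\chi$. They are integers, and by (12) they exceed $p-q\ge0$. So the lower bound holds too.

From now on let $\bar p\chi\le q^2-1$. In particular $\bar p\le q-1$. Substituting $n=k+p\chi-1$ into $nq=\chi k+1$ gives

$$
a\bar qy=aq^2-q-1-q\bar p\chi. \tag{14}
$$

Since $a\ge qh+1$, it follows that

$$
\bar qy\ge q^2-\frac{q^3+1}{qh+1}\ge q-1. \tag{15}
$$

**Case 2:** $\bar p\chi\le q^2-1$ and $\nu\le q-2$. We prove (7) for the original system. By (15), $\bar qy>\bar py$, so $\bar q\ge\bar p+1$. Using $\bar p\chi\le q\bar p+q-2$ in (14), we obtain $a\bar qy\ge q^2(a-\bar p-1)$. As $a\ge q$,

$$
\bar qy\ge q^2-q(\bar p+1)\ge q^2-q\bar q.
$$

Hence $\bar q\chi\ge q^2$ and $\bar qR>\theta$. The upper bound in (7) follows from (12).

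Here $Z_t=qm_t-\chi b$ and $\ell_t=\chi$. The smallest heavy target is therefore $\chi+Z^-=y+Z^+$. Moreover,

$$
\bar p\chi b=(M-\lambda)b=(n-L)q-1,
$$

so $\bar pZ^+$ is a positive integer congruent to $1$ modulo $q$. If it exceeds one, then $Z^+\ge(q+1)/\bar p>1$, and the lower bound holds.

Otherwise $Z^+=1/\bar p$. At least one class has $Z_t=Z^+-q$, so $1=\sum_tZ_t\le a/\bar p-q$. Thus $a\ge(q+1)\bar p$. By (3),

$$
\bar p\chi=M-\lambda\ge a-1\ge(q+1)\bar p-1.
$$

This says that $y+Z^+\ge1$. The only case left is (11). ∎

### E. Proof of Claim 5

We keep the notation of Appendix D. By (11), we have $\nu\ge q-1$ and $\bar p\le q-1$, and (15) holds. Also,

$$
sq=yab+1,\qquad \lambda=pq+py,\qquad L=pb+yhb,\qquad M=qa+ya.
$$

The $k$ class devices of (H2) meet every cell $pq$ times, every row $pb$ times and every column $qa$ times. By (3), it suffices to find $s$ rectangles that meet every cell at least $py$ times, every row at least $yhb$ times and every column at least $ya$ times.

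*Column sets.* Label the columns by $\mathbb Z_{b-1}\cup\{*\}$, and call those in $\mathbb Z_{b-1}$ ordinary. We use two kinds of steps from a position $w\in\mathbb Z_{b-1}$:

- a *long step* has column set $\{w,\dots,w+q-1\}$ and moves to $w+q$;
- a *short step* has column set $\{w,\dots,w+q-2\}\cup\{*\}$ and moves to $w+q-1$.

Both sets have $q$ elements, since $q\le b-1$. A *tour* is a sequence of successive steps. If it has $i$ steps, $j$ of them short, and $qi-j=W(b-1)$ for an integer $W$, then it uses every ordinary column exactly $W$ times.

Take $h$ tours with parameters $(i_1,j_1)$ and one further tour with parameters $(i_0,j_0)$, where

$$
i_1=s-yhb-1,\quad j_1=\nu+1-q,\qquad i_0=s-hi_1,\quad j_0=ya+1-hj_1.
$$

These are integers, and $qi_1=\nu b+1-q$. We must check that $0\le j\le i$ for both pairs. We have $0\le j_1\le\nu$, and $j_0\ge0$ because $h\bar p<a$. Further,

$$
q(i_1-j_1)=\nu\bar q+(q-1)^2\ge0,
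$$

$$
q(i_0-j_0)=\bar qy(a-h\bar p)-h(q-1)^2-(q-1).
$$

Since $\bar p\le q-1$, we have $a-h\bar p\ge h+q-1$. For $q\ge2$ we also have $\frac{h+q-1}{qh+1}\le\frac q{q+1}$. So (15) yields

$$
\bar qy(a-h\bar p)\ge q^2(h+q-1)-q(q^2-q+1)=q^2h-q\ge h(q-1)^2+q-1.
$$

Thus all the tours exist. Assign one additional device to each of their $s$ steps. We have

$$
qi_1-j_1=\nu(b-1),\qquad qi_0-j_0=(ya-h\nu)(b-1).
$$

Hence every ordinary column is used $ya$ times in total, and $*$ is used $ya+1$ times.

*Row sets.* Each device must omit $\bar p$ rows. Choose $h$ special rows, one for each of the first $h$ tours. A special row is omitted by exactly the devices of its tour. It therefore meets $s-i_1=yhb+1$ rectangles. Its ordinary cells are covered $ya-\nu=py$ times, and its cell in column $*$ is covered $ya+1-j_1=py+q$ times.

Device $i$ must still omit $o_i$ of the other $a-h$ rows, where $o_i=\bar p-1$ on the first $h$ tours and $o_i=\bar p$ on the last. Note that $o_i\le a-h$. Order the $s$ devices cyclically by starting position, with short steps before long steps at equal positions. The devices that use an ordinary column $v$ are the long steps from $v-q+1$ and all steps from $v-q+2,\dots,v$. They form a cyclic interval $J_v$. Direct substitution gives

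$$
\sum_io_i=\bar ps-hi_1=(a-h)(i_1+1),\qquad \sum_{i\in J_v}o_i=\bar pya-h\nu=(a-h)\nu.
$$

Deal the omitted rows as in Appendix A. Each non-special row is then omitted by exactly $i_1+1$ devices, of which exactly $\nu$ use any given ordinary column. The number of these devices that use $*$ is

$$
q(i_1+1)-(b-1)\nu=\nu+1.
$$

Such a row therefore meets $yhb$ rectangles, and each of its cells is covered exactly $ya-\nu=py$ times. ∎
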